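# Exact Asymptotic Statistics of Dominant Matches in a Model of Sequence Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** The table computed in a search for the longest common subsequence of two sequences is determined by its dominant matches, the corners at which its terraces begin. We find the fluctuations of their number $N$ in the Bernoulli matching model, for two sequences of length $n$ and match probability $1/c$. For every fixed $c>1$ the mean of $N$ is of order $n^2$, but its variance grows as $n^{7/3}$. The amplitude is an explicit multiple of the integrated covariance of the Airy$_2$ process. The limit law is Gaussian, and it is independent of the Tracy-Widom fluctuation of the length. The proofs allow $c$ to vary with $n$, provided $c$ stays away from $1$ and $n^2/c\to\infty$. In this range, the distribution function of $N$ approaches that of the Poisson law with the same mean if and only if $n\ll c^{7/2}$.

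PACS numbers: 87.10.+e, 02.50.-r, 05.40.-a

---

A standard measure of the similarity of two DNA or protein sequences is the length of their longest common subsequence (LCS). Let $\eta_{i,j}$ be $1$ if the $i$th letter of the first sequence agrees with the $j$th letter of the second, and $0$ otherwise. The LCS lengths of the prefixes obey

$$L_{i,j}=\max\,[L_{i-1,j},\,L_{i,j-1},\,L_{i-1,j-1}+\eta_{i,j}],\qquad L_{i,0}=L_{0,j}=0. \tag{1}$$

Viewed as a surface, $L_{i,j}$ is a stack of terraces. The site $(i,j)$ is a *dominant match* if $L_{i,j}>\max[L_{i-1,j},L_{i,j-1}]$. These sites are the corners at which the terraces begin, and they determine the whole table. Sparse LCS algorithms work by listing them [1]. Their number $N$ in the square $1\le i,j\le n$ is therefore a basic measure of the cost of an alignment.

In the Bernoulli matching (BM) model [2], the $\eta_{i,j}$ are independent and equal to $1$ with probability $p=1/c$, where $c$ plays the role of the alphabet size. The length is well understood in this model. Its leading term was found by Seppäläinen [3]. Majumdar and Nechaev [4] related the surface to anisotropic directed percolation (ADP) and to Johansson's polymer [5], and obtained

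$$L_{n,n}\approx\frac{2n}{1+\sqrt c}+f(c)\,n^{1/3}\chi,\qquad f(c)=\frac{c^{1/6}(\sqrt c-1)^{1/3}}{\sqrt c+1}. \tag{2}$$

Here $\chi$ has the GUE Tracy-Widom law, with mean $\langle\chi\rangle=-1.7711\ldots$ Exact finite-size relations behind Eq. (2) are given in [6].

Much less is known about $N$. The dominant matches are the black dots of the five-vertex picture in [4]. There $N$ is described as Poisson with mean $pn^2$ in the limit $p\to0$, with corrections to the mean of order $p^{3/2}$. Majumdar, Mallick and Nechaev [7] noted that its statistics at finite $c$ were unknown. They solved the five-vertex model on a cylinder by the Bethe ansatz and inferred the leading term of $\langle N\rangle$ in the square by a coarse-graining argument. To our knowledge, neither the fluctuations of $N$ in the square nor the range of validity of the Poisson picture has been determined.

In this Letter we determine both. Put $q=1-p$, $s=\sqrt p$ and $\ell=ns$. Let $\mathcal A(t)$ be the stationary Airy$_2$ process [8], whose one-point law is that of $\chi$, and let $\Gamma(t)={\rm Cov}(\mathcal A(0),\mathcal A(t))$. Define

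$$P(y)=y(y-s)(1-sy),\qquad I_a=\int_s^1P(y)^a\,dy,\qquad \kappa=\int_{-\infty}^{\infty}\Gamma(t)\,dt. \tag{3}$$

Our main result is the following. *Fix $c_0>1$, and let $c\ge c_0$ be constant or vary with $n$ in such a way that $\ell\to\infty$. Then $0<\kappa<\infty$, and*

$$\langle N\rangle=\frac{(1-s)(3+s)}{3(1+s)^2}\,pn^2-[1+o(1)]\,\frac{4\langle\chi\rangle I_{2/3}}{q^2}\,p^{7/6}n^{4/3}, \tag{4}$$

$${\rm Var}\,N=[1+o(1)]\left[\langle N\rangle+\frac{8\kappa I_{5/3}}{q^4}\,p^{13/6}n^{7/3}\right]. \tag{5}$$

*Moreover, with $\mathcal Z$ a standard Gaussian variable independent of $\chi$,*

$$\left(\frac{N-\langle N\rangle}{\sqrt{{\rm Var}\,N}},\ \frac{L_{n,n}-2n/(1+\sqrt c)}{f(c)\,n^{1/3}}\right)\to(\mathcal Z,\chi)\quad\text{in law}. \tag{6}$$

The first term of Eq. (4) is the one predicted in [7]. At fixed $c$ the second term of Eq. (5) dominates, so $N$ fluctuates on the scale $n^{7/6}$, well above the Poisson scale $n$. When $c\to\infty$ one has $I_{5/3}\to3/13$, and hence

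$$\frac{{\rm Var}\,N}{\langle N\rangle}\sim1+\frac{24\kappa}{13}\left(\frac{n}{c^{7/2}}\right)^{1/3},\qquad pn^2-\langle N\rangle\sim\frac83\,p^{3/2}n^2. \tag{7}$$

A Poisson variable of large mean is nearly Gaussian. Thus, under the same assumptions, Eqs. (4)-(6) give two thresholds for the uniform distance between distribution functions. The distance from $N$ to the Poisson law of mean $pn^2$ tends to zero if and only if $n/c\to0$. The distance to the Poisson law of mean $\langle N\rangle$ tends to zero if and only if $n/c^{7/2}\to0$.

The starting point is an exact identity which moves $N$ to the boundary of the square. At a site $v=(i,j)$ consider the incoming increments $a=L_{i,j-1}-L_{i-1,j-1}$ and $b=L_{i-1,j}-L_{i-1,j-1}$. Both lie in $\{0,1\}$. Put $F_v=(1-a)(1-b)$. Then $N=\sum_vF_v\eta_v$, and

$$L_{i,j}-L_{i-1,j-1}=\max(a,b,\eta_v)=1-F_v(1-\eta_v).$$

The left side telescopes along each diagonal. Since $q\eta=p(1-\eta)+(\eta-p)$, we get

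$$qN=p\,(n^2-S)+M,\qquad S=\sum_{\max(i,j)=n}L_{i,j},\qquad M=\sum_vF_v(\eta_v-p). \tag{8}$$

In lexicographic order $F_v$ depends only on earlier sites, so $M$ is a sum of martingale differences. In particular $\langle M\rangle=0$ and $\langle M^2\rangle\le pn^2$.

Equation (8) suggests the exponent. At fixed $c$ the boundary heights fluctuate by $n^{1/3}$ and are correlated over distances $n^{2/3}$. So $S$ should behave as a sum of $n^{1/3}$ independent pieces, each of size $n$. Central limit theorems for spatial averages are known for continuum objects such as the Airy$_1$ process, the flat Kardar-Parisi-Zhang (KPZ) fixed point and the KPZ equation [9]. They do not apply here, because the sum $S$ extends far beyond the window in which the lattice model converges to such an object.

We shall therefore prove, uniformly in $p$, a moment bound for the height, Eq. (17), and a bound showing that the height depends mainly on the matches in a narrow sector, Eq. (19). We then identify the short-range covariances, Eq. (24), and sum them. The only input from exact solutions is a theorem of Dauvergne, Nica and Virág [10], stated below. Throughout, $\ell$ is large, $C$ denotes constants depending at most on $c_0$, and $\|X\|_k=\langle|X|^k\rangle^{1/k}$.

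Consider first the description of Eq. (1) by paths. Extend $\eta$ to $\mathbb Z^2$. A path takes steps $e_1=(1,0)$, $e_2=(0,1)$ or $\mathbf 1=(1,1)$, and a diagonal step ending at $v$ collects $\eta_v$. Let $L(v,v')$ be the largest weight of a path from $v$ to $v'$, and call a maximizing path a geodesic. Then $L(v)=L(0,v)$ solves Eq. (1). The graph is planar, so two paths that cross share a vertex.

We use the stationary version of the model [3,11]. Let $\alpha(\theta)=se^\theta/(1+se^\theta)$ and $\beta(\theta)=\alpha(-\theta)$. Put independent Bernoulli weights $a_i$ of mean $\alpha(\theta)$ on the edges of the horizontal axis, and $b_j$ of mean $\beta(\theta)$ on those of the vertical axis. Couple them monotonically in $\theta$. Define

$$H^\theta(v)=\max_{0\le i\le v_1}\Big[\sum_{k\le i}a_k+L(ie_1,v)\Big],\qquad W^\theta(v)=\max_{0\le j\le v_2}\Big[\sum_{k\le j}b_k+L(je_2,v)\Big]. \tag{9}$$

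Thus $H^\theta$ increases and $W^\theta$ decreases with $\theta$. The function $L^{\theta,\theta'}=\max(H^\theta,W^{\theta'})$ obeys the recursion in Eq. (1) with the new boundary values. Write $L^\theta=L^{\theta,\theta}$.

At each site the recursion leaves the increments $(1,0)$ and $(0,1)$ unchanged. It sends $(1,1)$ to $(0,0)$, and sends $(0,0)$ to $(1,1)$ with probability $p$. Since $\alpha\beta=p(1-\alpha)(1-\beta)$, it preserves the product law. By induction, the increments of $L^\theta$ along any down-right path are independent Bernoulli variables, with mean $\alpha(\theta)$ horizontally and $\beta(\theta)$ vertically. Consequently, for any $z\ge0$, the function $L^\theta(z+\cdot)-L^\theta(z)$ is again a stationary model. We call it the model induced at $z$.

Let $\mu_\phi(v)=v_1\alpha(\phi)+v_2\beta(\phi)$. The following is the BM analogue of an identity of Rains, whose use for locating geodesics we take from Emrah, Janjigian and Seppäläinen [12]:

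$$\big\langle e^{(\theta'-\theta)L^{\theta,\theta'}(v)}\big\rangle=\exp\int_\theta^{\theta'}\mu_\phi(v)\,d\phi. \tag{10}$$

To prove it, write $L^{\theta,\theta'}(v)$ as $\sum_{i\le v_1}a_i$ plus the vertical increments on the column of $v$. The factor $e^{(\theta'-\theta)\sum a_i}$ changes the parameter of the $a_i$ to $\theta'$, with normalization $[(1+se^{\theta'})/(1+se^\theta)]^{v_1}$. The model is then stationary, and the vertical increments contribute $[(1+se^{-\theta})/(1+se^{-\theta'})]^{v_2}$. The product is the right side of Eq. (10).

Now fix $u=(m,n)$ with $y=\sqrt{m/n}\in(s,1/s)$. Put $A(\phi)=\alpha(\phi)[1-\alpha(\phi)]$ and $D(\phi)=A(-\phi)/A(\phi)$. Then

$$\partial_\phi\mu_\phi(v)=A(\phi)\,[v_1-D(\phi)v_2],\qquad D'=-2D(1-\alpha-\beta)=-2qD(1-\alpha)(1-\beta)<0.$$

The logarithmic derivatives of $A$ and $|D'|$ are at most $2$ in modulus. The minimum $g(u)$ of $\mu_\phi(u)$ is attained at $\phi=\theta_0$, where $e^{\theta_0}=(1-sy)/(y-s)$. From now on $\alpha$, $\beta$ and $\zeta=1-\alpha-\beta$ refer to $\theta_0$, and $P=P(y)$. Explicitly,

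$$\alpha=\frac{s(1-sy)}{qy},\qquad\beta=\frac{s(y-s)}q,\qquad\zeta=\frac{P}{qy^2},\qquad g(u)=m-\frac{n(y-s)^2}{q}. \tag{11}$$

The height scale and the correlation length at $u$ are

$$\sigma=[mA(\theta_0)\zeta]^{1/3}=\frac{\ell^{1/3}P^{2/3}}{qy},\qquad w=\frac{2\sigma^2}{A(\theta_0)}=\frac{2m\zeta}{\sigma}=\frac{2nyP^{1/3}}{\ell^{1/3}}. \tag{12}$$

Note that $w\ge8\sigma^2$, that $\Lambda:=m/w\ge\sigma/2$, and that $\sigma$ is unchanged when $m$ and $n$ are interchanged.

Introduce the scaled coordinates $\tau(v)=v_2/n$ and $\xi(v)=(v_1-mv_2/n)/w$. Put $\theta_r=\theta_0+r/\sigma$ and $\rho(r)=n[D(\theta_0)-D(\theta_r)]/w$, so that $\rho(0)=0$ and $\rho'(0)=1$. For $|r|\le\sigma/4$, the bounds on the logarithmic derivatives give

$$\partial_\phi\mu_\phi(v)\big|_{\theta_r}=wA(\theta_r)\,[\xi(v)+\tau(v)\rho(r)],\qquad\sigma^2\le wA(\theta_r)\le4\sigma^2,\qquad\tfrac12\le\rho'(r)\le2. \tag{13}$$

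This tells us from which axis a stationary geodesic departs. *For $v\ge0$, $\lambda,\Delta>0$ and $|r|+\lambda\le\sigma/4$,*

$$\begin{aligned}\xi(v)+\tau(v)\rho(r-\lambda)\ge\Delta&\ \Longrightarrow\ {\rm Prob}[H^{\theta_r}(v)\le W^{\theta_r}(v)]\le e^{-\lambda^2\Delta/8},\\ \xi(v)+\tau(v)\rho(r+\lambda)\le-\Delta&\ \Longrightarrow\ {\rm Prob}[H^{\theta_r}(v)\ge W^{\theta_r}(v)]\le e^{-\lambda^2\Delta/8}.\end{aligned} \tag{14}$$

For the first line, let $\theta=\theta_r$, $\theta'=\theta_{r-\lambda/2}$ and $\theta''=\theta_{r-\lambda}$. On the event in question, $L^{\theta,\theta'}=W^{\theta'}\le L^{\theta'',\theta'}$ at $v$. Its probability is therefore at most $\langle\exp[\lambda(L^{\theta'',\theta'}-L^{\theta,\theta'})/4\sigma]\rangle$. By the Cauchy-Schwarz inequality and Eq. (10), this is at most

$$\exp\frac12\Big[\int_{\theta''}^{\theta'}\mu_\phi(v)\,d\phi-\int_{\theta'}^{\theta}\mu_\phi(v)\,d\phi\Big]\le e^{-\lambda^2\Delta/8},$$

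because $\partial_\phi\mu_\phi(v)\ge\sigma^2\Delta$ on $[\theta'',\theta]$. The second line follows in the same way, with the axes interchanged.

Our first use of Eq. (14) is to move the starting point of the path, by the comparison method of [13]. *For $1\le R\le\sigma/24$ and $0<\delta\le R$, except with probability $Ce^{-R/8}$,*

$$\max_{|k|\le\delta w}\big|L(u)-L(ke_1,u)-\alpha k\big|\le CR\,(1+\sigma\sqrt\delta+\sigma\delta). \tag{15}$$

Rotating the lattice by $\pi$, we may replace $L(ke_1,u)$ by $L(u-ke_1)$. For $v\le v'$ on one row, exchanging the tails of crossing paths gives

$$W^\theta(v')-W^\theta(v)\le L(v')-L(v)\le H^\theta(v')-H^\theta(v).$$

In particular $H^\theta-W^\theta$ is nondecreasing along rows. Apply Eq. (14) at the points $u\mp\lfloor Rw\rfloor e_1$, with $r=\pm5R$ and $\lambda=\Delta=R$. Except with probability $2e^{-R^3/8}$, we have $H^{\theta_{5R}}=L^{\theta_{5R}}$ and $W^{\theta_{-5R}}=L^{\theta_{-5R}}$ everywhere between these points. There the increments of $L$ lie between those of two Bernoulli random walks. By Eq. (13), their steps have means within $20R\sigma/w$ of $\alpha$ and variances at most $4\sigma^2/w$. Bernstein's maximal inequality gives Eq. (15).

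Call $u=(m,n)$ *regular* if $s+\ell^{-4/9}\le y\le1$. The mirror images of these points on the right side of the square are also called regular, and all statements transfer to them by symmetry. For a regular point, Eqs. (11) and (12) give

$$\tfrac12\ell^{1/27}\le\sigma\le C\ell^{1/3},\qquad w\le2n\ell^{-1/3},\qquad\Lambda^3\le\frac{C\ell}{y-s},\qquad g(u)\le2\ell. \tag{16}$$

The moment bound states that *for every regular $u$,*

$$\|L(u)-g(u)\|_4\le C\sigma. \tag{17}$$

For the upper tail, $L\le L^{\theta_0,\theta_1}$ together with Eqs. (10) and (13) gives $\langle e^{[L(u)-g(u)]/\sigma}\rangle\le e^8$.

For the lower tail, take $6\le R\le\sigma/24$, $r=\pm1$ and $k=\lfloor Rw\rfloor$. If a term $i\ge k$ of $H^{\theta_r}(u)$ attains $L^{\theta_r}(u)$, then the model induced at $ke_1$ has $H\ge W$ at $u$. By Eq. (14) with $\lambda=1$ and $\Delta=R-5$, this has probability at most $Ce^{-R/8}$. Outside another event of that probability, all terms with $i\le k$ are at most $L(u)+CR^2\sigma$. This follows from Eq. (15) and Bernstein's inequality for the $a_i$. The terms of $W^{\theta_r}(u)$ are treated by interchanging the axes, since Eqs. (14) and (15) do not require $m\le n$. Hence, except with probability $Ce^{-R/8}$,

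$$L^{\theta_1,\theta_{-1}}(u)\le\max\big[L^{\theta_1}(u),L^{\theta_{-1}}(u)\big]\le L(u)+CR^2\sigma.$$

On the other hand, Eq. (10) and $\mu_\phi(u)\ge g(u)$ give $\langle\exp(-2[L^{\theta_1,\theta_{-1}}(u)-g(u)]/\sigma)\rangle\le1$. Therefore ${\rm Prob}[L(u)<g(u)-CR^2\sigma]\le Ce^{-R/8}$. Deviations beyond the range $R\le\sigma/24$ contribute at most $C\ell^4e^{-\sigma/192}\le C$ to the fourth moment, since $L\ge0$ and $g\le2\ell$. This proves Eq. (17).

The remaining boundary points are negligible. Set $g(m,n)=m$ in the frozen region $m\le pn$. Then

$$\sum_{u\ \text{not regular}}\|L(u)-g(u)\|_2\le Cn\,\ell^{1/9}. \tag{18}$$

To see this, scan the rows in turn, and when $k$ matches have been accepted, accept the next one if it is in column $k+1$. This gives $L_{m,n}\ge\min(m,B)$, where $B$ is binomial with parameters $n$ and $p$. For $1\le m\le pn$, Chernoff's bound then yields $\|m-L_{m,n}\|_2\le\sqrt{2pn}\,e^{-(pn-m)^2/4pn}$. These terms sum to at most $Cpn$.

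There are at most $Cn\ell^{-4/9}$ points with $s<y<s+\ell^{-4/9}$. For them $\min(pn,B)\le L(u)\le L(u_0)$ and $pn\le g(u)\le g(u_0)$, where $u_0$ is the first regular point of the row. Since $\partial_yg\le2\ell$ and $\partial_mg\le1$, we have $g(u_0)\le pn+2\ell^{5/9}+1$. By Eq. (17) at $u_0$, each such point contributes at most $C\ell^{5/9}$. This proves Eq. (18).

We now come to the main estimate. Let $\langle\,\cdot\,|E\rangle$ denote the conditional average given the $\eta_v$ with $v\in E$. *For every regular $u$ and every $t\ge1$,*

$$\Big\|L(u)-\big\langle L(u)\,\big|\,\{|\xi|\le t\tau\}\big\rangle\Big\|_2\le C\big(\sigma t^{-3/5}+\Lambda^{2/5}\big). \tag{19}$$

What matters later is that the exponent $3/5$ exceeds $1/2$. The proof shifts the starting point slightly and confines the shifted geodesic by a polygon.

Each vertex of the polygon is handled by the following fact. Let $v,z,v'$ be lattice points with $\tau_*=\tau(v'-v)>0$ and $1/3\le\tau(z-v)/\tau_*\le2/3$. Put $\nu=\xi(v'-v)/\tau_*$. Suppose that $z$ lies at distance $d>0$ to the left of the segment $[v,v']$, that is, $\xi(z-v)=\nu\tau(z-v)-d$. Say that a path passes to the right of $z$ if all its vertices on the row of $z$ lie strictly to the right of $z$. *If $|\nu|+d/\tau_*\le\sigma/12$, then*

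$${\rm Prob}\,[\text{every geodesic from $v$ to $v'$ passes to the right of $z$}]\ge1-2e^{-d^3/C\tau_*^2}. \tag{20}$$

Indeed, the first coordinate of a vector is $w(\xi+\Lambda\tau)$, so the hypothesis implies $v<z<v'$ in both coordinates. Choose $r$ with $\rho(r)=-\nu-d/2\tau_*$, and put $\lambda=d/8\tau_*$. By Eq. (13), $|r|+\lambda\le\sigma/4$ and

$$\xi(v'-v)+\tau_*\rho(r+\lambda)\le-d/4,\qquad\xi(v'-z)+\tau(v'-z)\rho(r-\lambda)\ge d/4.$$

Consider the stationary model with parameter $\theta_r$ and origin $v$. By Eq. (14), with the stated probability it has $W>H$ at $v'$, while the model it induces at $z$ has $H>W$ at $v'$.

The second inequality shows that no stationary geodesic to $v'$ visits the column of $z$ at or above $z$. Hence none meets the closed quadrant $Q$ to the north-west of $z$. The first inequality provides a stationary geodesic $\gamma_0$ made of a segment of the vertical axis followed by an ordinary geodesic. An ordinary geodesic $\gamma$ from $v$ to $v'$ that entered $Q$ would first have to meet this second part of $\gamma_0$. Following $\gamma_0$ up to the meeting point and $\gamma$ afterwards would give a stationary geodesic meeting $Q$, which is impossible. This proves Eq. (20). The version with left and right interchanged follows by exchanging $H$ and $W$ and using the south-east quadrant.

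We apply Eq. (20) on dyadic scales, in the manner of [14]. Let $t_*=\sigma^{5/3}\Lambda^{-2/3}\le2\sigma$, and let $\varepsilon$ be a small absolute constant. Since $\sigma t_*^{-3/5}=\Lambda^{2/5}$ and the left side of Eq. (19) is nonincreasing in $t$, Eq. (17) allows us to assume $\varepsilon^{-10}\le t\le t_*$. Put

$$k=\lceil t^{-5/4}w\rceil,\qquad\delta=k/w,\qquad R=\varepsilon t^{1/10}\ge1,\qquad d_j=R\,2^{-3j/5},$$

and let $J$ be the least integer with $2^J\ge8\Lambda/\delta$. As $w\ge8\sigma^2$ and $t\le2\sigma$, the integer $k$ is large. So $\delta\le2t^{-5/4}$, and $n2^{-J}\ge k/16$ is large. Also

$$R\,2^{2J/5}\le C\varepsilon\,t^{3/5}\Lambda^{2/5}\le C\varepsilon\sigma.$$

For small $\varepsilon$ this gives $d_j\ge\sigma^{-3/2}\ge1/w$ for $j\le J$, so each $d_j$ is at least one lattice spacing.

Define polygons $\xi=\Pi_j(\tau)$, for $0\le j\le J$, with lattice vertices on the rows $\lfloor in2^{-j}\rfloor$, $0\le i\le2^j$. The first one, $\Pi_0=\delta(1-\tau)$, joins $ke_1$ to $u$. To obtain $\Pi_{j+1}$, keep the vertices of $\Pi_j$, and on each new row add a vertex at a distance between $d_j$ and $2d_j$ to the left of $\Pi_j$. The difference $\Pi_j-\Pi_{j+1}$ has slopes at most $C2^jd_j$ in modulus, and it is at most $Cd_j\min(1,2^j\tau)$. Summing over $j$, all the polygons have slopes at most $\delta+C\varepsilon\sigma$ in modulus, and

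$$\Pi_J(\tau)\ge\delta(1-\tau)-CR\,\tau^{3/5}.$$

For small $\varepsilon$, Eq. (20) thus applies to every new vertex $z$ and its two neighbours $v,v'$. The total probability of failure is at most $\sum_j2^{j+1}\exp(-R^32^{j/5}/C)\le Ce^{-R^3/C}$.

Suppose there is no failure, and let $\gamma$ be a geodesic from $ke_1$ to $u$. By induction on $j$, it passes to the right of every interior vertex of $\Pi_j$. For if $\gamma$ visited a point weakly to the left of a new vertex $z$ on its row, it would meet a geodesic from $v$ to $v'$ both before and after that point. Splicing would produce a geodesic from $v$ to $v'$ that does not pass to the right of $z$.

By the choice of $J$, each edge of $\Pi_J$ spans at most $\delta w/2$ columns. Since $\gamma$ is monotone, all its vertices satisfy

$$\xi\ \ge\ \Pi_J(\tau)-\delta/2\ \ge\ \delta/2-\delta\tau-CR\,\tau^{3/5}\ \ge\ -t\tau.$$

The last step uses $R\tau^{3/5}\le\varepsilon\,\delta^{2/5}(t\tau)^{3/5}\le\varepsilon(\delta+t\tau)$. We now fix $\varepsilon$ and allow $C$ to depend on it.

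Let $Y$ be $\alpha k$ plus the value of $L(ke_1,u)$ computed with all $\eta_v$ outside the half-plane $E_+=\{\xi\ge-t\tau\}$ set to zero. Combine the confinement of $\gamma$ with Eq. (15), in which we take $t^{1/40}$ in place of $R$. This gives $|L(u)-Y|\le C\sigma t^{1/40-5/8}=C\sigma t^{-3/5}$, except with probability $Ct^{-4}$. Let $\tilde Y$ be $Y$ truncated to the interval $[g(u)-t\sigma,\,g(u)+t\sigma]$. By Eq. (17),

$$\|L(u)-\tilde Y\|_2\le\frac{\|L(u)-g(u)\|_4^2}{t\sigma}+C\sigma t^{-3/5}+2t\sigma\,Ct^{-2}\le C\sigma t^{-3/5}.$$

As $\tilde Y$ depends only on the matches in $E_+$, the same bound holds for $\|L(u)-\langle L(u)|E_+\rangle\|_2$. Starting from $-ke_1$ and displacing the vertices to the right gives it for $E_-=\{\xi\le t\tau\}$. By independence, conditioning on $E_+$ and then on $E_-$ is the same as conditioning on $E_+\cap E_-$. The triangle inequality now proves Eq. (19).

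To identify the covariances at distances of order $w$, we use the mapping of [4] to the ADP model. The ADP height $h(v)$, $v\ge\mathbf 1$, vanishes on the axes and equals $\max[h(v-e_1),h(v-e_2)]$ plus an independent variable which takes the value $k\ge0$ with probability $qp^k$. We need the mapping in the following exact form (compare [6]). *The two models can be coupled so that, for all $v\ge\mathbf 1$ and $k\ge1$,*

$$L\big(v+(k-1)\mathbf 1\big)\ge k\iff h(v)\ge k. \tag{21}$$

Let $U_k=\{v\ge0:L(v)\ge k\}$. Then $U_{k+1}$ is the union of the north-east quadrants based at the matches in $U_k+\mathbf 1$. Specifying $U_1,\dots,U_k$ imposes no condition on the $\eta_v$ in $U_k+\mathbf 1$. So the sets $V_k=U_k-(k-1)\mathbf 1$ form a Markov chain. One marks each site of $V_k$ independently with probability $p$, and $V_{k+1}$ is the union of the quadrants based at the marked sites. Now take independent Bernoulli variables $\omega_v^k$ of mean $p$, and realize $h(v)$ as the least $k\ge\max[h(v-e_1),h(v-e_2)]$ with $\omega_v^k=0$. The sets $\{v\ge\mathbf 1:h(v)\ge k\}$ follow the same chain from the same initial state, which proves Eq. (21).

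Let $G(v)=[p(v_1+v_2)+2\sqrt{pv_1v_2}]/q$, and let $G'$ and $G''$ be its derivatives in $v_1$. Put

$$\hat\sigma^3=\frac{[G'(1+G')]^2}{2|G''|},\qquad\hat w=\frac{2\hat\sigma^2}{G'(1+G')}.$$

Theorem 1.1 of [10] contains the following statement. *Let $p$ and $v$ vary so that $v_1$, $v_2$ and $pv_1v_2/q$ tend to infinity. Then, with $k=\lfloor t\hat w\rfloor$, the process $[h(v+ke_1)-G(v)-kG']/\hat\sigma$ converges in law to $\mathcal A(t)-t^2$, uniformly on compact sets.* Note that $|G''|\hat w^2=2\hat\sigma$. When $\hat w/v_1\to0$, the theorem therefore says that $(h-G)(v+ke_1)/\hat\sigma\to\mathcal A(t)$.

We deduce the corresponding statement for a row of the BM model. *Fix any $\varepsilon>0$. Along any sequence with $s+\varepsilon\le y\le1$, and for $u^i=u+k_ie_1$ with $k_i/w\to t_i$,*

$$\Big(\frac{L(u^i)-g(u^i)}{\sigma}\Big)_{i=1,2}\to\big(\mathcal A(t_1),\mathcal A(t_2)\big)\quad\text{in law}. \tag{22}$$

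In this range $\sigma$ is of order $\ell^{1/3}$, $w$ is of order $n/\sigma$, and $\zeta$ is bounded below. The point $\hat u=u-g(u)\mathbf 1=(n/q)\big((y-s)^2,(1-sy)^2\big)$ has both coordinates of order $n$. Substitution shows that at this point

$$G=g(u),\qquad\nabla G=\frac{(\alpha,\beta)}\zeta,\qquad\frac{\hat u_2}{\hat u_1}=e^{2\theta_0},\qquad\hat\sigma=\frac\sigma\zeta,\qquad\hat w=\frac{2\hat u_1}\sigma. \tag{23}$$

Given real $x_1,x_2$, put $K_i=\lceil g(u^i)+x_i\sigma\rceil$ and $v^i=u^i-(K_i-1)\mathbf 1$. By Eq. (23) at $u^i$, we have $K_i-G(v^i)=[x_i+o(1)]\hat\sigma$. So Eq. (21) turns the event $L(u^i)\ge K_i$ into $(h-G)(v^i)/\hat\sigma\ge x_i+o(1)$. The minimizing parameter of $u^i$ is $\theta_0-[t_i+o(1)]/\sigma$. Since $\sigma^2/n\to0$, the ray from the origin through $v^i$ has slope $\exp(2\theta_0-2[t_i+o(1)]/\sigma)$.

The points $v^i$ may lie on different rows. We move them to a common row by the slow decorrelation argument of [15]. Let $z^i$ be the lattice point nearest to the ray through $v^i$ on the row $\lceil(1+\sigma^{-1/2})\hat u_2\rceil$. It is displaced by $[t_i+o(1)]\hat w$ from the ray through $\hat u$. Thus the pair $(h-G)(z^i)/\hat\sigma$ converges to the pair $\mathcal A(t_i)$.

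Both coordinates of $z^i-v^i$ are of order $n\sigma^{-1/2}$. By superadditivity, $h(z^i)-h(v^i)$ is at least a variable distributed as $h(z^i-v^i)$. By the quoted theorem and the homogeneity of $G$, that variable equals $G(z^i)-G(v^i)+o(\sigma)$ in probability. Hence $(h-G)(z^i)/\hat\sigma\ge(h-G)(v^i)/\hat\sigma-o(1)$ in probability. Both sides converge in law to $\chi$, so their difference tends to zero in probability. This proves Eq. (22).

The bound (17) lets us pass to moments. Uniformly for $s+\varepsilon\le y\le1$ and bounded $k/w$,

$$\langle L(u)\rangle=g(u)+[\langle\chi\rangle+o(1)]\,\sigma,\qquad{\rm Cov}\big(L(u),L(u+ke_1)\big)=[\Gamma(k/w)+o(1)]\,\sigma^2, \tag{24}$$

where $u+ke_1$ is taken in the square. The heights are increasing functions of $\eta$, so Harris's inequality gives $\Gamma\ge0$. Since $\Gamma$ is continuous and $\Gamma(0)>0$, we have $\kappa>0$.

We can now sum over the boundary, beginning with the mean. The numbers $\min(u_1,u_2)$ sum to $n^2$ over the boundary points. By Eq. (11),

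$$n^2-\sum_ug(u)=\frac{2n^2}{q}\int_s^1(y-s)^2\,2y\,dy+O(n)=\frac{(1-s)^3(3+s)}{3q}\,n^2+O(n).$$

By Eqs. (17) and (18), the points with $y<s+\varepsilon$ contribute at most $[C\varepsilon+o(1)]n\ell^{1/3}$ to $\sum_u|\langle L(u)\rangle-g(u)|$. For the others we use Eq. (24), together with $2n\int_s^1\sigma\,2y\,dy=4n\ell^{1/3}I_{2/3}/q$. Letting $\varepsilon\to0$ gives

$$n^2-\langle S\rangle=\frac{(1-s)^3(3+s)}{3q}\,n^2-\Big[\frac{4\langle\chi\rangle I_{2/3}}{q}+o(1)\Big]n\ell^{1/3}. \tag{25}$$

The integrals $I_a$ are bounded below because $c\ge c_0$. Multiplying by $p/q$ proves Eq. (4).

For the variance, assign to each site of the square the angular coordinate $\psi(v)=\ell^{1/3}v_1/v_2$ if $v_1\le v_2$, and $\psi(v)=\ell^{1/3}(2-v_2/v_1)$ otherwise. The boundary points are equally spaced in $\psi$, with density $n\ell^{-1/3}$. For regular $u$ let $X_u=L(u)-\langle L(u)\rangle$, and let $X_u^t$ be its conditional average given the sector $|\psi(v)-\psi(u)|\le2t$. By Eq. (16), this sector contains the part of the cone of Eq. (19) that lies in the square. Also $\sum_u(y-s)^{-4/15}\le Cn$, since $y-s\ge(m-pn)/2n$ and $m-pn\ge1$ at regular points. Hence Eqs. (16) and (19) give

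$$\sum_u\|X_u-X_u^t\|_2^2\le Cn\,\big(\ell^{2/3}t^{-6/5}+\ell^{4/15}\big).$$

We use this in the classical scheme of approximation by sums with finite range of dependence [16]. For a family $Z=(Z_u)$ of centered variables indexed by the regular points, and for $1\le R\le\infty$, define

$$[Z]_R^2=\frac1{n^2\ell^{1/3}}\sum_{u,u'}\Big(1-\frac{|\psi(u)-\psi(u')|}{R}\Big)_+\langle Z_uZ_{u'}\rangle. \tag{26}$$

This is a seminorm, because the triangular kernel is positive semidefinite. If each $Z_u$ depends only on the sector of half-width $2t$ around $u$, then it is independent of all but $Ctn\ell^{-1/3}$ of the others. In that case $[Z]_R^2\le Ct\,n^{-1}\ell^{-2/3}\sum_u\|Z_u\|_2^2$. In particular, $[X^1]_R\le C$ and $[X^{2t}-X^t]_R^2\le C(t^{-1/5}+t\ell^{-2/5})$.

Since $X^t=X$ for $t\ge\ell^{1/3}$, we may sum over $t=T,2T,4T,\dots$ below $\ell^{1/3}$. For $T\ge1$ this gives the first two of the bounds

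$$[X-X^T]_R\le C\big(T^{-1/10}+\ell^{-1/30}\big),\qquad[X]_R\le C,\qquad\big|[X^T]_\infty^2-[X^T]_R^2\big|\le\frac{CT^2}{R}. \tag{27}$$

The third holds because only pairs with $|\psi(u)-\psi(u')|\le4T$ contribute to it.

For fixed finite $R$ we can evaluate $[X]_R$. The points $u$ with $y<s+\varepsilon$ contribute at most $CR\varepsilon$ to $[X]_R^2$. Those within $\psi$-distance $R$ of the corner $(n,n)$ contribute $o(1)$. For all other points, Eq. (24) applies to every pair that occurs. Using Eq. (12), counting both sides of the square and letting $\varepsilon\to0$, we find

$$[X]_R^2=\frac8{q^2}\int_s^1dy\,P^{5/3}\int_{-\infty}^\infty dt\,\Big(1-\frac{2yP^{1/3}|t|}{R}\Big)_+\Gamma(t)+o(1). \tag{28}$$

The inner integral lies between $\int(1-2|t|/R)_+\Gamma(t)\,dt$ and $\kappa$. The lower bound increases to $\kappa$ as $R\to\infty$, so $[X]_R\le C$ shows that $\kappa<\infty$. Now let $\ell\to\infty$, then $R\to\infty$, and then $T\to\infty$ in Eqs. (27) and (28). The points that are not regular can be restored by Eq. (18), since $n\ell^{1/9}\ll n\ell^{1/6}$. The result is

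$${\rm Var}\,S=\Big[\frac{8\kappa I_{5/3}}{q^2}+o(1)\Big]n^2\ell^{1/3}. \tag{29}$$

The same approximation shows that $S$ is asymptotically Gaussian. Fix a large $T$, and group the $X_u^T$ into blocks of $\psi$-length $5T$. The block sums form a $1$-dependent sequence of at most $C\ell^{1/3}$ variables, each with third absolute moment at most $C(Tn)^3$. For a centered $1$-dependent sum of unit variance, the distribution function differs from the Gaussian one by at most an absolute constant times the sum of the third absolute moments [17]. By Eqs. (27) and (29), this bound is $CT^3\ell^{-1/6}\to0$ in our case. Letting $T\to\infty$ and using Eqs. (18) and (27), we conclude that $(S-\langle S\rangle)/\sqrt{{\rm Var}\,S}\to\mathcal Z$ in law.

It remains to treat $S$ jointly with $L_{n,n}$ and $M$. Let $M_0=\sum_v(\eta_v-p)$, summed over the square. This is a centered binomial variable of variance $q\ell^2$, and it is asymptotically Gaussian. We claim that the correlation coefficients between $L_{n,n}$, $S$ and $M_0$ all tend to zero.

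For $u=(n,n)$, Eq. (19) gives $\|X_u-X_u^T\|_2\le C\ell^{1/3}[T^{-3/5}+o(1)]$. Moreover, $X_u^T$ is correlated with at most $CTn\ell^{-1/3}$ of the $X_{u'}^T$. With Eq. (27), this bounds the correlation coefficient of $L_{n,n}$ and $S$ by $CT^{-1/10}+CT\ell^{-1/6}+o(1)$, for every fixed $T$.

Next, ${\rm Cov}(\eta_v,L(u))$ is $q$ times the probability that $v$ is a match whose removal lowers $L(u)$. Such matches are collected by every geodesic, so there are at most $L(u)$ of them. Thus $0\le{\rm Cov}(M_0,L(u))\le\langle L(u)\rangle\le C\ell$. The correlation coefficients of $M_0$ with $S$ and with $L_{n,n}$ are therefore $O(\ell^{-1/6})$ and $O(\ell^{-1/3})$, which proves the claim.

For increasing functions $Z_j$ of independent variables, with finite variances, Newman's inequality [18] reads

$$\Big|\big\langle e^{i\sum_jr_jZ_j}\big\rangle-\prod_j\big\langle e^{ir_jZ_j}\big\rangle\Big|\le\sum_{j<k}|r_jr_k|\,{\rm Cov}(Z_j,Z_k).$$

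All three of our variables are increasing in $\eta$. After normalization they are therefore asymptotically independent. The limit of $L_{n,n}$ is given by Eq. (22) at $y=1$, where $g=2n/(1+\sqrt c)$ and $\sigma=f(c)n^{1/3}$.

Finally, Eq. (8) says that $q(N-\langle N\rangle)=M-p(S-\langle S\rangle)$. Passing to subsequences, we may assume that $p$ converges. If the limit is positive, both $\langle M^2\rangle$ and $\langle N\rangle$ are at most $n^2$, and so are negligible compared with $p^2\,{\rm Var}\,S$. If $p\to0$, then $\langle N\rangle\sim\ell^2$. In this case the inequality $1-F_v\le L(v)-L(v-\mathbf 1)$ gives

$$\langle(M-M_0)^2\rangle=pq\sum_v\langle1-F_v\rangle\le p\langle S\rangle\le Cs\ell^2=o(\ell^2),$$

so $M$ may be replaced by $M_0$. In both cases $N$ is asymptotically Gaussian and independent of $L_{n,n}$, with variance asymptotic to $\langle N\rangle+(p/q)^2\,{\rm Var}\,S$. Inserting Eq. (29) proves Eqs. (5) and (6).

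In summary, the number of dominant matches in the BM model is a bulk count, but at fixed $c$ its leading fluctuation is that of the height summed along the boundary. This accounts for the variance $n^{7/3}$, for the constant $\kappa$, and for the failure of the Poisson law beyond $n\sim c^{7/2}$. The independence of the $\eta_{i,j}$ is used already in showing that $M$ is a martingale, and our results make no claim about the original LCS problem. It would be interesting to know how the correlations of that problem change the two thresholds, and whether $\kappa$ has a closed form.

---

[1] D. S. Hirschberg, J. ACM **24**, 664 (1977); A. Apostolico and C. Guerra, Algorithmica **2**, 315 (1987).

[2] J. Boutet de Monvel, Eur. Phys. J. B **7**, 293 (1999).

[3] T. Seppäläinen, Ann. Appl. Probab. **7**, 886 (1997).

[4] S. N. Majumdar and S. Nechaev, Phys. Rev. E **72**, 020901(R) (2005); arXiv:q-bio/0410012.

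[5] R. Rajesh and D. Dhar, Phys. Rev. Lett. **81**, 1646 (1998); K. Johansson, Commun. Math. Phys. **209**, 437 (2000).

[6] V. B. Priezzhev and G. M. Schütz, J. Stat. Mech. P09007 (2008); A.-L. Basdevant and L. Gerin, ALEA **16**, 1141 (2019).

[7] S. N. Majumdar, K. Mallick and S. Nechaev, Phys. Rev. E **77**, 011110 (2008); arXiv:0710.1030.

[8] M. Prähofer and H. Spohn, J. Stat. Phys. **108**, 1071 (2002).

[9] F. Pu, *Ergodicity, CLT and asymptotic maximum of the Airy$_1$ process*; L. Chen and F. Pu, arXiv:2607.17113; R. M. Balan, L. Chen and J. Wang, arXiv:2610.27219.

[10] D. Dauvergne, M. Nica and B. Virág, *Uniform convergence to the Airy line ensemble*, Ann. Inst. H. Poincaré Probab. Stat. **59** (2023); arXiv:1907.10160.

[11] A.-L. Basdevant, N. Enriquez, L. Gerin and J.-B. Gouéré, ALEA **13**, 33 (2016); F. Ciech and N. Georgiou, J. Stat. Phys. **176**, 591 (2019).

[12] E. M. Rains, arXiv:math/0004082; E. Emrah, C. Janjigian and T. Seppäläinen, Probab. Math. Phys. **4**, 609 (2023). For moment bounds obtained by this method in the exponential model, see E. Emrah, N. Georgiou and J. Ortmann, *Coupling derivation of optimal-order central moment bounds in exponential last-passage percolation*.

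[13] E. Cator and P. Groeneboom, Ann. Probab. **34**, 1273 (2006); E. Cator and L. P. R. Pimentel, Stochastic Process. Appl. **125**, 538 (2015).

[14] R. Basu, V. Sidoravicius and A. Sly, arXiv:1408.3464.

[15] I. Corwin, P. L. Ferrari and S. Péché, Ann. Inst. H. Poincaré Probab. Stat. **48**, 134 (2012).

[16] P. Billingsley, *Convergence of Probability Measures* (Wiley, New York, 1968), Sec. 21.

[17] L. H. Y. Chen and Q.-M. Shao, Ann. Probab. **32**, 1985 (2004).

[18] C. M. Newman, Commun. Math. Phys. **74**, 119 (1980); C. M. Newman and A. L. Wright, Ann. Probab. **9**, 671 (1981).
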